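\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lma}{Lemma}
\newtheorem{definition}{Definition}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\X{\mathcal{X}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\KL{\mathrm{KL}}
\def\clip{\mathrm{clip}}
\def\gap{\mathrm{gap}}
\def\Rsg{R_{\mathrm{sg}}}
\def\Rga{R_{\mathrm{Gauss}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Moments Are Not Enough: The Threshold for\\ Sub-Gaussian Regret in Linear Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite variance appears to be as good as sub-Gaussian noise in linear stochastic bandits, since both permit regret $\widetilde O(d\sqrt T)$ in dimension $d$ over $T$ rounds. That comparison concerns the worst decision set. We compare the two noise models on the \emph{same} decision set and show that they are not equivalent. We construct a fixed decision set on which, for all $T\ge d^2$, the minimax regret is $O(d^{2/3}\sqrt T\log^2 d)$ under sub-Gaussian noise and $\Omega(d^{2/3+c}\sqrt T)$ under finite variance, where $c>0$ is an absolute constant. In the other direction, we give a black-box reduction from heavy-tailed to Gaussian linear bandits. On every decision set, a bounded moment of any order above two yields the Gaussian minimax regret, up to logarithmic factors and a lower-order term. With exactly two moments the loss is at most $\widetilde O(d^{1/4})$. Hence a moment of order $1+\epsilon$ recovers the sub-Gaussian regret on all decision sets if and only if $\epsilon>1$.
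\end{abstract}

\section{Introduction}
In a linear stochastic bandit, a learner repeatedly selects an arm from a decision set $\D\subset\R^d$ and receives a noisy payoff whose mean is an unknown linear function of the arm. The difficulty depends on the geometry of $\D$. With sub-Gaussian noise, the minimax regret is of order $\sqrt{dT}$ on the standard basis and $d\sqrt T$ on the Euclidean ball, up to logarithms \citep{ls20}.

Payoffs such as financial returns and network delays may have only a few finite moments. The usual model bounds the moment of order $1+\epsilon$. A central finding for this model is that $\epsilon=1$ costs nothing. \citet{bcl13} proved this for multi-armed bandits. \citet{shao18} asked whether finite variance recovers the sub-Gaussian rate in linear bandits, and obtained $\widetilde O(d\sqrt T)$. Later work obtained $\widetilde O(\sqrt{dT})$ for polynomially many arms \citep{xue20,cam21}.

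These results match the sub-Gaussian regret on the hardest member of a family of decision sets. A learner, however, faces one given set, and its best sub-Gaussian algorithm may exploit the geometry in ways that none of these bounds reflect. \citet{taj25} list the dependence of heavy-tailed regret on the decision set as an open direction. We study the basic question in that direction:

\begin{center}
\emph{How many moments does it take to recover the sub-Gaussian regret on every decision set?}
\end{center}

There are two difficulties. A negative answer for finite variance needs a decision set that is easy under sub-Gaussian noise for \emph{every} parameter and at \emph{every} horizon, so one cannot simply promise the learner a convenient parameter. A positive answer must compete with an optimal algorithm of unknown form, so one cannot simply replace least squares by a robust estimator.

\paragraph{Our Results.} Two moments are not enough, and any number above two is. The contributions are as follows.
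\begin{itemize}
\item We construct a fixed decision set on which every algorithm has regret $\Omega(d^{2/3+1/366}\sqrt T)$ under finite variance, for all $T\ge d^2$ (Theorem~\ref{thm:lb}). The payoffs of each arm are i.i.d.
\item We give an algorithm, RICE, whose regret on the same set is $O(d^{2/3}\sqrt T\log^2d)$ under sub-Gaussian noise (Theorem~\ref{thm:rice}). The polynomial gap therefore persists as $T\to\infty$. To our knowledge, no such separation was known for linear bandits.
\item We give a reduction, SAGE, which runs any Gaussian linear bandit algorithm on heavy-tailed payoffs (Theorem~\ref{thm:sage}). Apart from a lower-order term, it loses only logarithmic factors if $\epsilon>1$, and a factor $\widetilde O(d^{1/4})$ if $\epsilon=1$. It also applies for $\epsilon<1$.
\end{itemize}
The moment threshold is thus determined exactly (Corollary~\ref{cor:main}). We do not determine the exponent of the worst gap at $\epsilon=1$. It lies between $1/366$ and $1/4$.

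\section{Preliminaries and Related Work}
This section fixes the notation and the model, and then reviews earlier work.

\subsection{Notations}
We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\clip_r$ for the coordinatewise projection onto $[-r,r]$. For a tensor $S$, $S[z^1,\dots,z^k]$ is its contraction with $z^1,\dots,z^k$ in the first $k$ modes. Logarithms are natural. The symbols $C,c,O,\Omega,\asymp$ refer to positive absolute constants, and $\widetilde O$ also hides powers of $\log(dT)$.

Every compact set that spans a $k$-dimensional space contains a \emph{barycentric spanner}. This is a basis of that space in which every point of the set has coefficients in $[-1,1]$ \citep{ak08}.

\subsection{Learning Setting}
The decision set $\D$ is a known compact subset of the unit ball of $\R^d$, and the unknown parameter satisfies $\|\theta\|\le1$. In round $t\le T$ the learner selects $x_t\in\D$ and observes $y_t=\ip{x_t}{\theta}+\eta_t$. The law of $\eta_t$ may depend on $\theta$, on $x_t$ and on the history, and it has mean zero. The regret is $\sum_{t\le T}\gap(x_t)$, where $\gap(x)=\max_{x'\in\D}\ip{x'-x}{\theta}\le2$. The learner knows $T$ and the noise class.

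\begin{definition}[Minimax regret of a decision set]
For $\epsilon>0$, $R_\epsilon(\D,T)$ is the infimum over algorithms of the worst expected regret, taken over all $\theta$ and all noise whose conditional laws satisfy $\E|\eta_t|^{1+\epsilon}\le1$. We define $\Rsg(\D,T)$ in the same way with the condition $\E e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda\in\R$, and $\Rga(\D,T)$ with independent $N(0,1)$ noise.
\end{definition}

For $\epsilon\le1$ the noise classes are nested, so $\Rga\le\Rsg\le R_1\le R_\epsilon$.

\subsection{Related Work}
\citet{my16} introduced heavy-tailed linear bandits, and \citet{shao18} found the optimal order $T^{1/(1+\epsilon)}$ for $\epsilon\le1$. \citet{taj25} improved the bound to $\widetilde O(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$ and gave upper bounds that depend on $\D$ through an experimental design problem. \citet{huang23} obtained bounds for moments that vary between rounds. None of these bounds is stated relative to the minimax regret of the given set. \citet{zhong21} gave a black-box method for symmetric noise. \citet{hw24} characterized which reward classes are learnable at all, and extended this from bounded to unbounded noise by median of means.

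The mechanism behind our separation comes from query complexity. \citet{glss19} observed that weak observations of all bits of a string can produce a correlated guess more cheaply than exact observations of a few bits. \citet{bb20} used such a guess as an address into an exponentially large table. Our table is a tensor of polynomial size that is read by linear measurements, and we remove the promise that the input has the intended form. For this we use the fact that the value of a Euclidean ball is cheaper to learn than its best arm. The same fact underlies the adaptivity gap of \citet{mxj26} in best-arm identification.

SAGE combines four known ideas: online sampling by leverage scores \citep{cmp16}, splitting a Gaussian statistic into independent parts \citep{fission}, rejection sampling with Poisson coins \citep{bpr06,dhkn17}, and the composition argument of differential privacy \citep{drv10}.

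\section{Lower Bound}\label{sec:lb}
We first construct the decision set. Let $\kappa\le1/10$ be a small positive absolute constant, fixed in Lemma~\ref{lma:read}, and let $G$ be a large integer. Put
\[
n=G^6,\quad \rho=G^{-2},\quad b=G^{91},\quad \beta=\sqrt{n/b},\quad K=Gb,\quad J=G^{61}.
\]
The coordinates are divided into $M=JK$ \emph{cells}, arranged in $J$ \emph{groups} of $K$ cells. A cell consists of a \emph{key} block $\R^n$ and a \emph{table} block $(\R^n)^{\otimes5}$. Thus a cell has dimension $D=n+n^5$, a group has dimension $m=KD$, and $d=Jm$. With $N=bM=G^{244}$ we have
\begin{equation}\label{eq:sizes}
m\asymp G^{122},\qquad d\asymp G^{183},\qquad N\asymp m^2\asymp Jm^{3/2}\asymp d^{4/3},\qquad MD^3\le N.
\end{equation}
For $\theta\in\R^d$ and a cell $g$, let $A_g(\theta)$ be the key block of $\theta$ multiplied by $\sqrt{2nK}$. Let $S_g(\theta)$ be the table block multiplied by $\sqrt{2n^5K}$.

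Let $\C\subset\{\pm1\}^{nM}$ be a binary linear code whose distance and dual distance both exceed $nM/10$. A random linear code of rate about $1/2$ has this property by a union bound, because the binary entropy of $1/10$ is below $1/2$. Any $\lfloor nM/10\rfloor$ bits of a uniform codeword are then independent and uniform. For $u=(u_g)_{g\in[M]}\in\C$, define $\theta^u$ by
\[
A_g(\theta^u)=u_g,\qquad S_g(\theta^u)=u_g^{\otimes5}.
\]
Each group of $\theta^u$ has norm one. We identify an arm with its mean as a linear function of $\theta$, and let $\X$ consist of the following arms.
\begin{itemize}
\item \emph{Ball arms:} all vectors of norm at most one that are supported on a single group.
\item \emph{Key arms:} $\theta\mapsto\pm\rho\beta A_g(\theta)_i$, for $g\in[M]$ and $i\in[n]$.
\item \emph{Table arms:} $\theta\mapsto\beta(\rho n)^{-4}S_g(\theta)[z^1,z^2,z^3,z^4]_i$, for $g\in[M]$, $i\in[n]$ and $z^1,\dots,z^4\in[-1,1]^n$.
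\item \emph{Codeword arms:} $a_u=(1+\kappa)\theta^u/J$, for $u\in\C$.
\end{itemize}
If an arm has several descriptions, we fix one. All arms have norm at most $\sqrt{2G}\,n\rho^{-4}\le G^{15}$. Our decision set is $\D^\star=G^{-15}\X$. In the proofs we work, equivalently, with $\X$ and with $\|\theta\|\le G^{-15}$.

\begin{thm}[Lower Bound under Finite Variance]\label{thm:lb}
For all sufficiently large $G$ and all $T\ge d^2$,
\[
R_1(\D^\star,T)\ge c\,d^{\frac23+\frac1{366}}\sqrt T .
\]
This holds even if each arm has a fixed payoff law with raw second moment at most one.
\end{thm}

When $\theta$ is a positive multiple of $\theta^u$, the learner must find $a_u$. A table reveals $u_g$ efficiently once it is addressed by vectors with $\ip{z^k}{u_g}\approx\rho n=G^4$. Under sub-Gaussian noise, $\widetilde O(b)$ pulls of key arms produce such vectors at $\theta=\theta^u$, by giving a bias $\rho$ on every bit. Under finite variance, the whole mean of a key arm can be carried by rare large payoffs. Then $Gb$ pulls reveal about $G^3=\sqrt n$ bits exactly and say nothing about the others. As an address, this is hardly better than a random guess. Appendix~\ref{apx:lb} shows that no adaptive combination of the four kinds of arms avoids this obstacle.

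\paragraph{Remark 1.} A bound on the raw second moment implies the same bound on the variance. So the instances in Theorem~\ref{thm:lb} satisfy both moment assumptions of \citet{shao18}, with $\epsilon=1$ and moment bound one.

\section{Algorithms and Upper Bounds}
We present two algorithms. The first, \underline{r}ead, \underline{i}dentify the \underline{c}odeword and \underline{e}liminate (RICE), completes the separation. The second, \underline{s}imulating \underline{a} \underline{G}aussian \underline{e}nvironment (SAGE), applies to all decision sets.

\subsection{RICE and Regret}
\paragraph{Description of RICE.} The \emph{basic pieces} of $\X$ are the $J$ balls and, for each cell, the set of its key and table arms. The \emph{value} of a piece $P$ is $v(P)=\max_{x\in P}\ip x\theta$. RICE runs in phases of accuracy $\Delta=1,\frac12,\frac14,\dots$ and eliminates pieces of low value. It uses three subroutines, which are specified in Appendix~\ref{apx:rice}. \textsc{Ball} estimates the value of a ball. \textsc{Span} is ordinary phased elimination, and is used on the other pieces. \textsc{Read} uses the keys and tables to propose a codeword. A separate coarse copy of \textsc{Span} runs on all of $\X$, and its surviving arms are called \emph{safe}. Its only purpose is to avoid factors of $\log T$.

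\begin{algorithm}[ht]\caption{RICE}\label{alg:rice}
{\small\begin{algorithmic}[1]
\STATE Set $\Delta_*=m/\sqrt T$, choose a power of two $\Gamma\in[d^3,2d^3]$, and activate all basic pieces
\FOR{$\Delta=1,1/2,\dots$, through the first value with $\Delta\le\Delta_*/\sqrt m$}
\STATE Set the confidence level $\Lambda=\lceil C\log(d(1+\Delta/\Delta_*))\rceil$
\STATE If $\Gamma\Delta\le1$, run a phase of \textsc{Span} on $\X$ with accuracy $\Gamma\Delta$
\STATE Run a phase of accuracy $\Delta$ on each active piece, and let $\hat v$ be the largest estimate
\STATE Discard the pieces with estimate below $\hat v-2\Delta$; if $\Delta<\Delta_*$, keep only one piece with estimate $\hat v$
\IF{$\Delta\ge\Delta_*$ and this is the first phase with $\hat v\ge3\Delta$}
\STATE Run \textsc{Read}$(\hat v)$ $\Lambda$ times, and activate the piece $\{a_u\}$ for the most frequent output $u$
\ENDIF
\ENDFOR
\STATE In all remaining rounds, repeat an arm that the active piece used in the last phase
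\STATE \emph{Safety rule:} if an unsafe arm is ever requested, play a safe arm in all remaining rounds
\end{algorithmic}}
\end{algorithm}

\begin{thm}[Regret of RICE]\label{thm:rice}
For all sufficiently large $G$ and all $T\ge1$, RICE achieves
\[
\Rsg(\D^\star,T)\le C\,d^{\frac23}\sqrt T\,\log^2d .
\]
\end{thm}

The balls are what allow an arbitrary parameter. A codeword arm is only $1+\kappa$ times an average of ball arms. It can therefore beat all balls only if $\theta$ is close to a multiple of $\theta^u$, and in that case \textsc{Read} finds $u$. Meanwhile, the value of a ball can be learned to accuracy $\Delta$ with regret about $m^{3/2}/\Delta$. The larger cost $m^2/\Delta$ of locating its best arm is paid for one ball only. Appendix~\ref{apx:rice} gives the proof.

\paragraph{Remark 2.} Theorems~\ref{thm:lb} and~\ref{thm:rice} give $R_1(\D^\star,T)/\Rsg(\D^\star,T)\ge c\,d^{1/366}/\log^2d$ for every $T\ge d^2$, on a set that does not depend on $T$. We have not optimized the exponent, and we make no claim about the running time of RICE.

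\subsection{SAGE and Regret}
\paragraph{Description of SAGE.} Let $\A$ be any algorithm for Gaussian noise on $\D$, and assume that $\D$ spans $\R^d$. SAGE simulates $\A$ on the parameter $\theta/\sigma$. Let $\Lambda$ be the least odd integer above $C_0\log T$, for a large absolute constant $C_0$. Set $\sigma=\Lambda^{3/2}\sigma_0$, where
\begin{equation}\label{eq:sigma}
(\sigma_0,L_0)=\begin{cases}\big(d^{\frac{\epsilon}{2(1+\epsilon)}}(2T)^{\frac{1-\epsilon}{2(1+\epsilon)}},\ 1\big)&\text{if }\epsilon\le1,\\[2pt] \big(1,\ d^{\frac1{\epsilon-1}}\big)&\text{if }\epsilon>1.\end{cases}
\end{equation}
The subroutine \textsc{Gauss}$(x,a)$ of Appendix~\ref{apx:sage} pulls $x$ exactly $2\Lambda\lceil\max\{a,L_0\}\rceil$ times and returns an approximate sample from $N(\ip x\theta,\sigma^2/a)$. SAGE stores these samples in a statistic $S$ with information matrix $W$, and withdraws one observation for each request of $\A$.

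\begin{algorithm}[ht]\caption{SAGE (stopped after $T$ real pulls)}\label{alg:sage}
{\small\begin{algorithmic}[1]
\STATE \textbf{define} \textsc{Deposit}$(x,a)$: with $k=\lceil ad/T\rceil$, repeat $k$ times\\
\qquad $Y\leftarrow\textsc{Gauss}(x,a/k)$,\quad $S\leftarrow S+(a/k)(Y/\sigma)x$,\quad $W\leftarrow W+(a/k)xx^\top$
\STATE Set $S=0$ and $W=0$, and run \textsc{Deposit}$(x,1)$ for each $x$ in a barycentric spanner of $\D$
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$ from $\A$ and set $p_t=\min\{1,4x_t^\top W^{-1}x_t\}$
\STATE With probability $p_t$, run \textsc{Deposit}$(x_t,4/p_t)$
\STATE Draw $\xi_t\sim N(0,1)$ and give $\A$ the payoff $z_t=x_t^\top W^{-1}S+(1-x_t^\top W^{-1}x_t)^{1/2}\xi_t$
\STATE $S\leftarrow S-z_tx_t$,\quad $W\leftarrow W-x_tx_t^\top$
\ENDFOR
\STATE Draw $t$ uniformly from $[T]$ and play $x_t$ in all remaining rounds
\end{algorithmic}}
\end{algorithm}

\begin{thm}[Regret of SAGE]\label{thm:sage}
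For every decision set $\D\subset\R^d$, every $\epsilon>0$ and every $T\ge3$,
\[
R_\epsilon(\D,T)\le C\sigma_0(\log T)^{5/2}\,\Rga(\D,T)+CdL_0(\log T)^2 ,
\]
with $\sigma_0$ and $L_0$ as in~\eqref{eq:sigma}. More generally, SAGE attains this bound with the worst-case Gaussian regret of $\A$ in place of $\Rga(\D,T)$.
\end{thm}

Each call to \textsc{Gauss} carries a small truncation bias. However $\A$ chooses its arms, only $O(d\log T)$ calls are needed, and their biases accumulate in squares. A relative bias of about $1/\sqrt d$ per call is therefore harmless. If $\epsilon>1$, a minimum batch length $L_0$ achieves this. If $\epsilon=1$, we instead inflate the simulated variance by about $\sqrt d$. Appendix~\ref{apx:sage} gives the proof.

\begin{cor}[Moment Threshold]\label{cor:main}
Fix $\epsilon>0$. There is a constant $C_\epsilon$ such that
\[
R_\epsilon(\D,T)\le C_\epsilon(\log T)^{C_\epsilon}\big(\Rsg(\D,T)+d^{C_\epsilon}\big)\quad\text{for all $d$, all $\D\subset\R^d$ and all $T\ge3$}
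\]
if and only if $\epsilon>1$.
\end{cor}
\begin{proof}
For $\epsilon>1$, use Theorem~\ref{thm:sage} and $\Rga\le\Rsg$. For $\epsilon\le1$, take $\D=\D^\star$ and $T=\lceil d^{2C_\epsilon+2}\rceil$. Since $R_\epsilon\ge R_1$, Theorems~\ref{thm:lb} and~\ref{thm:rice} contradict the inequality as $G\to\infty$.
\end{proof}

\paragraph{Remark 3.} For $\epsilon>1$ the comparison holds in both directions. If $c_\epsilon=(\E|N(0,1)|^{1+\epsilon})^{-1/(1+\epsilon)}$, then scaling the parameter and the Gaussian noise by $c_\epsilon\le1$ gives $R_\epsilon\ge c_\epsilon\Rga$. Table~\ref{tab:1} summarizes the results.

\begin{table}[ht]\centering
\caption{Largest regret ratio to sub-Gaussian noise on a common decision set, omitting logarithms and the additive term in Theorem~\ref{thm:sage}.}\label{tab:1}
\begin{tabular}{c|c|c}\toprule
bounded moment & lower bound & upper bound\\\midrule
order $2$ & $d^{1/366}$ & $d^{1/4}$\\
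any fixed order above $2$ & $1$ & $1$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Finite variance recovers the sub-Gaussian regret of linear bandits in the worst case over decision sets, but it can cost a polynomial factor on a given set. Any higher moment removes this cost, through a reduction that treats the Gaussian algorithm as a black box. The separation is asymptotic and needs very large $d$, so we report no experiments. It remains open to find the exact exponent of the gap, and to decide whether a gap occurs on decision sets that arise in applications.

\begin{appendices}
\section{Proof of Theorem~\ref{thm:lb} (Lower Bound under Finite Variance)}\label{apx:lb}
Here and in Appendix~\ref{apx:rice}, $G$ is sufficiently large and $o(1)$ refers to $G\to\infty$.

Under $\theta^u$, the arm $a_u$ has mean $1+\kappa$ and every other arm has mean at most one. This is clear for ball arms. Key and table arms have absolute mean at most $\beta\rho^{-4}\le1$. For a codeword $u'\ne u$, put $s_g=\ip{u_g}{u'_g}/n$. The average of the $s_g$ is at most $0.8$, so
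\[
\ip{a_{u'}}{\theta^u}=\frac{1+\kappa}M\sum_g\frac{s_g+s_g^5}2\le0.9(1+\kappa)\le1 .
\]
We first show that $a_u$ is hard to find at this scale, and then rescale.

\subsection{The Base Model}
Draw $u$ uniformly from $\C$ and put $\gamma=\rho\beta$. A key arm $x$ returns $\ip x{\theta^u}/\gamma^2\in\{\pm1/\gamma\}$ with probability $\gamma^2$, and zero otherwise. Every other arm returns $\ip x{\theta^u}+N(0,1)$. Each payoff has mean $\ip x{\theta^u}$ and second moment at most $3$.

\begin{lma}\label{lma:base}
Uniformly over algorithms that make $N_1=GN$ pulls in the base model, the probability of ever selecting $a_u$ is $o(1)$.
\end{lma}
\begin{proof}
Put $\tau=\sqrt n\log G$. A table arm of cell $g$ is \emph{lucky} if $|\ip{z^k}{u_g}|>\tau$ for some $k\in[4]$. All cells start \emph{closed}. A bit of $u$ is \emph{exposed} once one of its key arms has returned a nonzero payoff, or its cell is open. A closed cell opens in one of two ways:
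\begin{itemize}
\item[(i)] as soon as at least $\tau/2$ of its bits are exposed;
\item[(ii)] when a lucky table arm of that cell is selected, before the payoff is drawn.
\end{itemize}
Let $Z=M\sqrt{n\log G}$. The expected number of nonzero key payoffs is at most $N_1\gamma^2=GM\rho^2n=M\sqrt n$, so this number exceeds $Z$ with probability $o(1)$. Let $\mathcal B$ be the event that $a_u$ is selected and there are at most $Z$ nonzero key payoffs. It suffices to show that $\mathcal B$ has probability $o(1)$.

\emph{Step 1: a reference law.} Let $\PP$ be the joint law of $u$, the algorithm's random seed and the history. Define a predictor $\hat\theta$ that starts at zero. After each pull of a ball or codeword arm $x$ with payoff $y$, update
\[
\hat\theta\leftarrow\hat\theta+\lambda(y-\ip x{\hat\theta})x,\qquad\lambda=\sqrt{J/N_1}\le1 .
\]
Define $\QQ$ like $\PP$, with two changes. Ball and codeword arms return $N(\ip x{\hat\theta},1)$, and table arms of closed cells return $N(0,1)$. By the chain rule, $\KL(\PP,\QQ)$ is half the $\PP$-expected sum of the squared changes in the means.

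Ball and codeword arms have norm at most one. Write $e=\ip x{\hat\theta-\theta^u}$. Under $\PP$, an update changes $\|\hat\theta-\theta^u\|^2$ in conditional expectation by at most $-2\lambda e^2+\lambda^2(e^2+1)\le-\lambda e^2+\lambda^2$. Since $\|\theta^u\|^2=J$, summation gives
\[
\E\sum e^2\le J/\lambda+\lambda N_1=2\sqrt{JN_1}=2M .
\]
A table arm whose cell is closed when the payoff is drawn is not lucky. The squared means of these arms sum to at most $N_1\beta^2(\tau/(\rho n))^8=M(\log G)^8/G$. Hence $\KL(\PP,\QQ)\le2M$.

\emph{Step 2: $\mathcal B$ is very unlikely under $\QQ$.} Fix the seed and, for every round, the Gaussian noise variable and the coin that decides whether a key payoff is nonzero. Only $u$ remains random. Put $s=\lfloor M/50\rfloor$.

For $I\subset[N_1]$ with $|I|\le s$, define the \emph{$I$-run} by modifying the $\QQ$-process as follows. Rule (ii) is replaced by the rule that a selected table arm opens its closed cell exactly when the round lies in $I$. We call these openings \emph{forced}. The run halts just before a nonzero key payoff would bring their number above $Z$.

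Payoffs in the $I$-run depend on $u$ only through exposed bits, and so does the choice of which bits to expose. The run is therefore a decision tree in $u$, of depth at most
\[
Z+n(2Z/\tau+s)\le nM/25 .
\]
This has two consequences.

First, its leaves have the same probabilities as when all bits of $u$ are independent and uniform. The event that there are $s$ forced openings, all caused by lucky arms, is determined by the leaf. Just before a forced opening, the exposed bits contribute less than $\tau/2$ to each $|\ip{z^k}{u_g}|$. With independent bits, Hoeffding's inequality bounds the conditional probability that the arm is lucky by $8e^{-\tau^2/(8n)}$. So the event has probability at most $(8e^{-(\log G)^2/8})^s$.

Second, given a leaf, any $\lfloor nM/20\rfloor$ unexposed bits are still independent and uniform. So the $I$-run selects $a_u$ with probability at most $N_12^{-\lfloor nM/20\rfloor}$.

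Now suppose that $\mathcal B$ occurs in the $\QQ$-process. If there are at least $s$ openings of type (ii), let $I$ be the rounds of the first $s$. The $I$-run agrees with the process through these rounds, so it has $s$ lucky forced openings. Otherwise let $I$ be the rounds of all openings of type (ii). Then the $I$-run agrees with the process throughout, and selects $a_u$. Since $\log N_1=O(\log G)$, a union bound over $I$ gives
\[
\QQ(\mathcal B)\le(N_1+1)^s\Big[\big(8e^{-(\log G)^2/8}\big)^s+N_12^{-\lfloor nM/20\rfloor}\Big]\le e^{-cM(\log G)^2}.
\]

\emph{Step 3: change of measure.} Data processing gives $\PP(\mathcal B)\log(1/\QQ(\mathcal B))\le\KL(\PP,\QQ)+\log2$. Hence $\PP(\mathcal B)=O((\log G)^{-2})$.
\end{proof}

\subsection{General Horizons}
Let $T\ge d^2\ge G^{366}$, and put $\pi=N_1/(4T)\le1$ and $\Delta=\sqrt{\pi/3}$. Take $\theta=\Delta\theta^u$ for a uniform codeword $u$. This parameter is admissible, because $\|\theta\|^2=G^{306}/(12T)\le G^{-30}$.

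Each round is \emph{active} independently with probability $\pi$. An inactive round pays zero. An active round pays $\Delta y'/\pi$, where $y'$ is a fresh base-model payoff of the selected arm $x$. The mean is $\ip x\theta$, and the second moment is at most $3\Delta^2/\pi=1$.

If an algorithm selects $a_u$ at least $T/2$ times, then one of three events occurs.
\begin{itemize}
\item There are more than $N_1$ active rounds. By Markov's inequality, this has probability at most $1/4$.
\item The first $\lceil T/2\rceil$ selections of $a_u$ are all inactive. This has probability at most $(1-\pi)^{T/2}\le e^{-N_1/8}$.
\item The arm $a_u$ is selected in one of the first $N_1$ active rounds. A base-model algorithm can simulate the inactive rounds without any pulls, so this has probability $o(1)$ by Lemma~\ref{lma:base}.
\end{itemize}
So with probability at least $1/2$, at least $T/2$ rounds have gap at least $\kappa\Delta$. For some $u$, the expected regret is thus at least $\kappa\Delta T/4=\Omega(\sqrt{GNT})$. By~\eqref{eq:sizes}, $\sqrt{GN}\asymp d^{2/3+1/366}$. \qed

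\section{Proof of Theorem~\ref{thm:rice} (Regret of RICE)}\label{apx:rice}
All means lie in $[-1,1]$. We repeatedly use the following fact. If weights $w_t$ are fixed before a sequence of pulls, then $\sum w_t\eta_t$ is conditionally sub-Gaussian with variance proxy $\sum w_t^2$.

The \emph{cost} of a phase of accuracy $\Delta$ on a set $P$ is the sum, over its pulls $x$, of $\Delta+v(P)-\ip x\theta$. In Lemmas~\ref{lma:span} and~\ref{lma:ball}, the accuracies are $1,\frac12,\dots$ and $\Lambda\ge\log d$. The claims for a phase hold with conditional probability at least $1-e^{-\Lambda}$, provided that the earlier phases succeeded.

\begin{lma}[\textsc{Span}]\label{lma:span}
Let $P$ be compact and span at most $k\le d$ dimensions. There is a routine whose phase of accuracy $\Delta$ estimates $v(P)$ within $\Delta$, pulls only arms within $10\Delta$ of $v(P)$, and has cost $O(k^3\Lambda/\Delta)$. The surviving arms include all arms within $\Delta$ of $v(P)$, and all survivors are within $5\Delta$ of $v(P)$.
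\end{lma}
\begin{proof}
Pull each element of a barycentric spanner of the surviving set $\lceil Ck^2\Lambda/\Delta^2\rceil$ times. All empirical means are accurate to $\Delta/k$ with the stated probability, so their linear extension is accurate to $\Delta$ on all survivors. Output the largest estimate, and discard the arms whose estimate is more than $3\Delta$ below it. The claims follow by induction over phases.
\end{proof}

For a singleton, this routine can be started at any phase.

\begin{lma}[\textsc{Ball}]\label{lma:ball}
Let $P$ be one of the balls. There is a routine whose phase of accuracy $\Delta$ estimates $v(P)$ within $\Delta$, pulls only arms within $O(\sqrt m\Delta)$ of $v(P)$, and has cost $O(m^{3/2}\Lambda/\Delta)$.
\end{lma}
\begin{proof}
Let $\vartheta\in\R^m$ be the part of $\theta$ in the group, and let $r=\|\vartheta\|=v(P)$. At the start of the phase we hold estimates $\hat r$ and $w$ with
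\begin{equation}\label{eq:inv}
|\hat r-r|\le2\Delta,\qquad\|w-\vartheta\|^2\le\sqrt m\,\Delta(r+\Delta).
\end{equation}
For $\Delta=1$ take both to be zero. Put
\[
h=\hat r+3\Delta,\qquad\lambda=\min\{h,\sqrt m\Delta\},\qquad s=\sqrt{\lambda/h},\qquad L=\lceil C_1\Lambda\sqrt m/(\lambda\Delta)\rceil ,
\]
with $C_1$ a large constant. Then $r+\Delta\le h\le r+5\Delta$ and $\lambda\ge\Delta$. Choose an orthonormal basis with $w=\|w\|e_1$. Pull each of $e_1$ and $\sqrt{1-s^2}\,e_1\pm se_i$, $i\ge2$, exactly $L$ times. Estimate $\vartheta_1$ by the first average, and $\vartheta_i$ by the difference of its two averages divided by $2s$. Do all this twice, obtaining estimates $\vartheta+\zeta$ and $\vartheta+\zeta'$.

\emph{Cost.} Every pulled arm $x$ has $r-\ip x\vartheta=O(\lambda)$. This is immediate if $\lambda=h$. Otherwise $r\ge h/2$ and $\|w-\vartheta\|\le sh$, so $\|e_1-\vartheta/r\|\le2\|w-\vartheta\|/r\le4s$. Also $\|x-e_1\|\le\sqrt2s$. Hence $r-\ip x\vartheta=\frac r2\|x-\vartheta/r\|^2=O(s^2h)=O(\lambda)$. The cost is $O(mL\lambda)=O(m^{3/2}\Lambda/\Delta)$.

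\emph{Accuracy.} Let $v_\perp$ be the component of a vector $v$ orthogonal to $e_1$. For fixed $v$, the variable $\ip v\zeta$ has variance proxy at most $(v_1^2+\|v_\perp\|^2/s^2)/L$. The same holds for $\zeta'$ given $\zeta$. By~\eqref{eq:inv}, $\|\vartheta_\perp\|^2\le\min\{r^2,\|w-\vartheta\|^2\}\le s^2h^2$. Moreover $L\ge C_1\Lambda/\Delta^2$ and $s^2L\ge C_1\Lambda\sqrt m/(h\Delta)$. So, with the stated probability and for $C_1$ large enough,
\begin{align*}
\|\zeta\|^2&\le Cm\Lambda/(s^2L)\le\sqrt m\,h\Delta/30,\\
|\ip\vartheta\zeta|,\ |\ip\vartheta{\zeta'}|&\le Ch\sqrt{\Lambda/L}\le h\Delta/30,\\
|\ip\zeta{\zeta'}|&\le C\|\zeta\|\sqrt{\Lambda/(s^2L)}\le h\Delta/30 .
\end{align*}
Set $w=\vartheta+\zeta$ and $\hat r=\max\{0,\ip{\vartheta+\zeta}{\vartheta+\zeta'}\}^{1/2}$. Then $|\hat r^2-r^2|\le h\Delta/10\le\Delta\max\{r,\Delta\}$, which implies $|\hat r-r|\le\Delta$. Together with the bound on $\|\zeta\|^2$, this gives~\eqref{eq:inv} for $\Delta/2$.
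\end{proof}

Let $\mu$ be the largest value of a basic piece. The basic pieces are symmetric, and $a_u/(1+\kappa)$ is an average of ball arms. Therefore
\begin{equation}\label{eq:mu}
|\ip x\theta|\le(1+\kappa)\mu\qquad\text{for all }x\in\X .
\end{equation}

The routine \textsc{Read}$(\hat v)$ sets $L=\lceil C_2\log n/(\beta\hat v)^2\rceil$, with $C_2$ a large constant, and treats each cell as follows.
\begin{enumerate}
\item For $k=1,\dots,4$, pull each of the $n$ key arms with positive sign $L$ times. With $\bar y\in\R^n$ the vector of averages, set $z^k=\clip_1(\bar y/(\beta\hat v))$.
\item For each $i\in[n]$, pull the table arm $(z^1,\dots,z^4,i)$ $L$ times and record the sign of the average.
\end{enumerate}
It returns a codeword nearest to the $nM$ recorded signs.

\begin{lma}[\textsc{Read}]\label{lma:read}
The following holds if $\kappa$ is a small enough absolute constant. Suppose that $\omega=\mu/\hat v\in[2/3,4/3]$. Then \textsc{Read}$(\hat v)$ makes $O(N\log d/\hat v^2)$ pulls. If $\ip{a_u}\theta>\mu$, it returns $u$ with conditional probability at least $2/3$.
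\end{lma}
\begin{proof}
The number of pulls is $5nML$, and $nM/\beta^2=N$. Each group of $\theta/\mu$ has norm at most one, and $\ip{\theta/\mu}{\theta^u}>J/(1+\kappa)$. Hence $\|\theta/\mu-\theta^u\|^2\le2\kappa J$, that is,
\[
\frac1M\sum_g\Big(\frac{\|A_g(\theta/\mu)-u_g\|^2}n+\frac{\|S_g(\theta/\mu)-u_g^{\otimes5}\|^2}{n^5}\Big)\le4\kappa .
\]
In all but a fraction $4\sqrt\kappa$ of the cells, the summand is at most $\sqrt\kappa$. Fix such a cell $g$.

We have $z^k=\clip_1(\rho\omega A_g(\theta/\mu)+\xi^k)$. For each vector $v$ fixed before the $k$-th reading, $\ip v{\xi^k}$ has variance proxy at most $\|v\|^2/(C_2\log n)$. So the event
\[
\mathcal E_k=\{\|\xi^k\|_\infty\le1/2,\ |\ip{\xi^k}{u_g}|\le\sqrt n\}
\]
has probability $1-o(1)$. On this event, clipping does not change $\rho\omega u_g+\xi^k$. Since clipping is $1$-Lipschitz,
\[
\|z^k-\rho\omega u_g-\xi^k\|\le\rho\omega\kappa^{1/4}\sqrt n .
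\]
As $\rho n=G\sqrt n$, it follows on $\mathcal E_k$ that $\ip{z^k}{u_g}\ge\rho n/2$ and $\|z^k-\xi^k\|\le2\rho\sqrt n$. Consequently, for $v$ fixed before the $k$-th reading, the conditional expectation satisfies
\begin{equation}\label{eq:second}
\E\big[\ip{z^k}v^2\mathbf 1_{\mathcal E_k}\big]\le(8\rho^2n+2)\|v\|^2\le9\rho^2n\|v\|^2 .
\end{equation}
Let $\mathcal E=\bigcap_k\mathcal E_k$, let $F=S_g(\theta/\mu)-u_g^{\otimes5}$, and let $w=(\rho n)^{-4}F[z^1,\dots,z^4]\in\R^n$. Applying~\eqref{eq:second} to the fibers of $F[z^1,\dots,z^{k-1}]$, for $k=4,3,2,1$, gives
\[
\E\big[\|w\|^2\mathbf 1_{\mathcal E}\big]\le(\rho n)^{-8}(9\rho^2n)^4\sqrt\kappa\,n^5=9^4\sqrt\kappa\,n .
\]
The $i$-th table arm has mean $\beta\mu(\alpha u_{g,i}+w_i)$, where $\alpha=\prod_k\ip{z^k}{u_g}/(\rho n)\ge1/16$ on $\mathcal E$. If $\mathcal E$ holds and $|w_i|\le1/32$, the recorded sign is wrong with probability $o(1)$. By Markov's inequality, the expected fraction of wrong signs in this cell is $O(\sqrt\kappa)+o(1)$.

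The same bound then holds for the fraction over all cells. Fix $\kappa$ so that it is at most $1/60$ for large $G$. With probability at least $2/3$, fewer than $nM/20$ signs are wrong, and then $u$ is the unique nearest codeword.
\end{proof}

We now bound the regret. If $\Delta_*>1$, then $2T\le2m\sqrt T$ suffices, so assume $\Delta_*\le1$. A phase \emph{fails} if the high-probability event in Lemma~\ref{lma:span} or~\ref{lma:ball} fails, or if the vote in Line~8 misses an optimal codeword arm of mean above $\mu$.

\emph{Phases before the first failure.} Until \textsc{Read} is invoked, and while $\Delta\ge\Delta_*$, a basic piece of value $\mu$ stays active, so $|\hat v-\mu|\le\Delta$. In each such phase, including the one that invokes \textsc{Read}, we have $\mu\le8\Delta$. Indeed, either $\Delta=1$ or the test in Line~7 was negative at accuracy $2\Delta$. By~\eqref{eq:mu}, all arms have gap $O(\Delta)$ in these phases and in the next one. If \textsc{Read} is never invoked, all arms have gap $O(\Delta_*)$.

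If \textsc{Read} is invoked, then $\hat v\ge3\Delta$ and $\mu/\hat v\in[2/3,4/3]$. Its $\Lambda$ runs incur regret $O(N\Lambda\log d/\Delta)$, and afterwards an optimal piece is active. In later phases with $\Delta\ge\Delta_*$, Line~6 keeps that piece and keeps only pieces within $4\Delta$ of the optimum. In the first phase with $\Delta<\Delta_*$, it keeps one piece within $2\Delta_*$ of the optimum.

In all cases, the pieces active in phase $\Delta$ have value within $O(\Delta+\Delta_*)$ of the optimum. Since $\Delta>\Delta_*/(2\sqrt m)$, the arms requested in Lines~5 and~8 have gap $O(\sqrt m\Delta)\le\Gamma\Delta$. They are therefore safe. The arm in Line~11 is safe and has gap $O(\Delta_*)$.

So the regret is $O(T\Delta_*)$, plus the regret of \textsc{Read}, plus a constant times the sum of all costs. Line~4 costs $O(\Lambda/\Delta)$. By~\eqref{eq:sizes}, a phase with $\Delta\ge\Delta_*/2$ contributes
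\[
O\big((Jm^{3/2}+MD^3+N\log d)\Lambda/\Delta\big)=O(N\Lambda\log d/\Delta).
\]
A later phase has one active piece and contributes $O(m^{3/2}\log d/\Delta)$. Summing over the dyadic values of $\Delta$ gives
\[
O\big(T\Delta_*+N\log^2d/\Delta_*+m^2\log d/\Delta_*\big)=O(m\sqrt T\log^2d).
\]

\emph{Failures.} At most $d$ routines run in a phase. By Lemma~\ref{lma:read} and Azuma's inequality, the vote fails with probability at most $e^{-\Lambda/18}$. For a large enough constant in Line~3, the first failure thus occurs in phase $\Delta$ with probability at most $d^{-3}(1+\Delta/\Delta_*)^{-2}$. At the start of that phase all safe arms have gap at most $10\Gamma\Delta$. The safe set only shrinks, is never empty, and contains every arm that is played. So failures add at most
\[
\sum_\Delta10\,T\,\Gamma\Delta\,d^{-3}(1+\Delta/\Delta_*)^{-2}=O(T\Delta_*)
\]
to the expected regret. Since $m\asymp d^{2/3}$, the theorem follows. \qed

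\section{Proof of Theorem~\ref{thm:sage} (Regret of SAGE)}\label{apx:sage}
The bound increases with $d$, so we may restrict to the span of $\D$. We may also assume $T\ge dL_0$, since otherwise the additive term exceeds $2T$. For the analysis, a call that is interrupted by the horizon is completed with noiseless payoffs.

We first specify \textsc{Gauss}$(x,a)$, which is only called with $a\le T/d$. Put $s=\sigma/\sqrt a$, $r=s/\sqrt\Lambda$ and $L=\lceil\max\{a,L_0\}\rceil\le2T/d$. A \emph{sample} is the average of $L$ fresh pulls of $x$.
\begin{enumerate}
\item Let $\hat f$ be the median of $\Lambda$ samples.
\item Repeat the following trial until it accepts. Draw $Z$ from $N(0,1)$ conditioned on $|Z|\le\sqrt\Lambda$, and draw $P\sim\mathrm{Poisson}(2)$. Take $P$ samples $\bar y_j$ and set $\zeta_j=\clip_r(\bar y_j-\hat f)/s$. Accept with probability $\prod_{j\le P}(1+Z\zeta_j)/2$. Each factor lies in $[0,1]$.
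\item Return $\hat f+sZ$ for the accepted $Z$.
\end{enumerate}
If Step 2 needs more than $\Lambda$ samples, abort it and return $\hat f$. In all cases, pad with unused pulls of $x$ so that the total is exactly $2\Lambda L$.

\begin{lma}[One Gaussian observation]\label{lma:gauss}
Let $\alpha=6/(\Lambda\sqrt d)$. Given any history, the law of \textsc{Gauss}$(x,a)$ is within total variation distance $T^{-4}$ of a law whose density ratio to $N(\ip x\theta,s^2)$ lies in $[e^{-\alpha},e^\alpha]$.
\end{lma}
\begin{proof}
Write $f=\ip x\theta$ and $U=Lr/\Lambda$. Then $U\ge\sigma_0\sqrt L$. In both cases of~\eqref{eq:sigma} this gives $U^{1+\epsilon}\ge L\sqrt d$, using $L\le2T/d$ if $\epsilon\le1$ and $L\ge L_0$ if $\epsilon>1$.

Split each noise variable as $\eta=\eta'+\eta''$, where $\eta'$ is $\eta\mathbf 1_{\{|\eta|\le U\}}$ minus its conditional mean. Then $|\eta'|\le2U$, and conditionally $\E|\eta''|\le2U^{-\epsilon}$. The conditional variance of $\eta'$ is at most $U^{1-\epsilon}$ if $\epsilon\le1$, and at most one if $\epsilon>1$. In both cases it is at most $U^2/L$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we get $\E e^{\pm\eta'/(2U)}\le e^{1/(4L)}$ conditionally. So, given any history before a sample, the averages over that sample satisfy
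\begin{equation}\label{eq:split}
\Pr(|\bar\eta'|>r/4)\le3e^{-\Lambda/8},\qquad\E|\bar\eta''|\le\frac{2r}{\Lambda\sqrt d}.
\end{equation}
A sample is thus within $r/2$ of $f$ with conditional probability at least $3/4$. By Azuma's inequality, $|\hat f-f|\le r/2$ except with probability $e^{-\Lambda/8}$.

Fix such an $\hat f$ and put $\nu=(f-\hat f)/s$. Clipping is $1$-Lipschitz, and it changes $f-\hat f+\bar\eta'$ by at most $2U\mathbf 1_{\{|\bar\eta'|>r/4\}}$. Also $\E\bar\eta'=0$. By~\eqref{eq:split}, for large $C_0$ and given everything before the $j$-th sample,
\[
s\,|\E\zeta_j-\nu|\le\frac{2r}{\Lambda\sqrt d}+6Ue^{-\Lambda/8}\le\frac{3r}{\Lambda\sqrt d},\qquad\text{and hence}\qquad|Z\,\E\zeta_j-Z\nu|\le\frac\alpha2 .
\]
Note that $|Z\nu|\le1/2$. By the tower property, the acceptance probability given $Z$, $P$ and the past lies between $q_-^P$ and $q_+^P$, where $q_\pm=(1+Z\nu\pm\alpha/2)/2\ge0$. Since $\E q^P=e^{2(q-1)}$, the acceptance probability given $Z$ and the past is within a factor $e^{\pm\alpha/2}$ of $e^{Z\nu-1}$.

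Therefore, given the history before a trial and given that it accepts, the density of $Z$ is within a factor $e^{\pm\alpha}$ of that of $N(\nu,1)$ conditioned on $[-\sqrt\Lambda,\sqrt\Lambda]$. This property is preserved under mixtures, so it holds for the accepted $Z$ of the loop without the cap. Restoring the Gaussian tails, which have mass at most $2e^{-\Lambda/8}$, gives a law whose density ratio to $N(\nu,1)$ lies in $[e^{-\alpha},e^\alpha]$. The map $Z\mapsto\hat f+sZ$ sends $N(\nu,1)$ to $N(f,s^2)$, so we may also average over $\hat f$.

Finally, a trial with $P=0$ always accepts. The number of samples in Step 2 is thus at most a sum of independent $\mathrm{Poisson}(2)$ variables stopped at the first zero. This sum has an exponential tail, so the cap matters with probability at most $Ce^{-c\Lambda}$. For large $C_0$, the exceptional probabilities sum to at most $T^{-4}$.
\end{proof}

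The matrix $W$ stays positive definite, and Line~6 of SAGE is well defined. Indeed, after Line~5 we always have $x_t^\top W^{-1}x_t\le1/4$: either this held before, or $4x_tx_t^\top$ has just been added to $W$. Let $a_t$ be the amount deposited in iteration $t$, with $a_t=0$ if there is no deposit. Its conditional mean given $x_t$ and the past is at most $4$.

\begin{lma}[Few calls]\label{lma:few}
There is a number $B=O(d\log T)$ such that, with probability at least $1-2/T$, SAGE starts at most $B$ calls to \textsc{Gauss}.
\end{lma}
\begin{proof}
Let $W_0$ be the matrix after Line~2. Let $W_t$ be the matrix after iteration $t$, and let $H_t$ count the deposits in iterations $1,\dots,t$. Both depend only on the arms and the coins in Line~5. We freeze them after the iteration in which the horizon is reached.

Put $\ell=x_t^\top W_{t-1}^{-1}x_t$. Then $\det W_t/\det W_{t-1}=1+(a_t-1)\ell$. This is at least $7/4$ if there is a deposit, and equals $1-\ell$ otherwise. If $\ell\ge1/4$, a deposit is certain. If $\ell<1/4$, then
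\[
4\ell\cdot\frac54\cdot\frac47+\frac{1-4\ell}{1-\ell}\le\frac{20\ell}7+1-3\ell\le1 .
\]
Hence $(5/4)^{H_t}\det W_0/\det W_t$ is a supermartingale that starts at one.

The spanner gives $x^\top W_0^{-1}x\le d$ on $\D$, so $\E\,\mathrm{tr}(W_0^{-1}W_T)\le d(1+3T)$. Apply Markov's inequality to the trace and to the supermartingale, and bound the determinant by the inequality of arithmetic and geometric means. With probability at least $1-2/T$,
\[
(5/4)^{H_T}\le T\det(W_0^{-1}W_T)\le T\big(T(1+3T)\big)^d .
\]
So $H_T=O(d\log T)$. If a deposit is split into several calls, each uses at least $T/(2d)$ pulls, and at most $2d+1$ such calls are started. Line~2 adds $d$ calls.
\end{proof}

Call the process \emph{ideal} if each call instead returns an exact, fresh sample from $N(\ip x\theta,\sigma^2/a)$. For the analysis we continue the ideal process through all $T$ iterations.

\begin{lma}[Exact simulation]\label{lma:ideal}
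In the ideal process, $\A$ interacts with a linear bandit that has parameter $\vartheta=\theta/\sigma$ and independent $N(0,1)$ noise.
\end{lma}
\begin{proof}
We show by induction that $S\sim N(W\vartheta,W)$, conditionally on the seed of $\A$, the coins of Line~5 and the payoffs given to $\A$ so far. Deposits preserve this property. In Line~6, the pair $(z_t,S)$ is conditionally Gaussian, with $z_t\sim N(\ip{x_t}\vartheta,1)$ and $\mathrm{Cov}(S,z_t)=x_t$. So $S-z_tx_t$ is conditionally independent of $z_t$. It has mean $(W-x_tx_t^\top)\vartheta$ and covariance $W-x_tx_t^\top$, which completes the induction.
\end{proof}

Let $\Phi\in[0,2T]$ equal the regret of SAGE if at most $B$ calls are started within the horizon, and zero otherwise. By Lemma~\ref{lma:few}, the expected regret is at most $\E\Phi+4$. Because of the padding, $\Phi$ is a function of the randomness used outside the calls and of the outputs of the first $B$ calls.

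\emph{The ideal process.} Let $R_\A$ be the worst-case expected Gaussian regret of $\A$ at horizon $T$. A call of amount $a$ makes at most $2\Lambda(a+2L_0)$ pulls. The expected regret of Line~9 is at most $\E\sum_t\gap(x_t)$. By Lemma~\ref{lma:ideal} and $\sigma\ge1$, this sum has expectation at most $\sigma R_\A$. Hence
\begin{equation}\label{eq:ideal}
\E_{\rm ideal}\Phi\le\E_{\rm ideal}\sum_{t=1}^T(2\Lambda a_t+1)\gap(x_t)+O(B\Lambda L_0)\le(8\Lambda+1)\sigma R_\A+O(B\Lambda L_0).
\end{equation}

\emph{The real process.} The conclusion of Lemma~\ref{lma:gauss} is preserved under mixtures. It therefore holds conditionally on just the outside randomness and the earlier outputs. Replace the conditional laws of the first $B$ outputs by the nearby laws from that lemma. This changes the joint law by at most $BT^{-4}$ in total variation.

Under the modified law, the log-likelihood ratio to the ideal law is a sum of at most $B$ terms. Each lies in $[-\alpha,\alpha]$ and has conditional mean at most $\alpha(e^\alpha-1)\le2\alpha^2$. By Azuma's inequality, the sum is at most
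\[
2B\alpha^2+\alpha\sqrt{2B\log T}=O(1)
\]
except with probability $1/T$. It follows that
\[
\E\Phi\le C\,\E_{\rm ideal}\Phi+2T(1/T+BT^{-4})\le C\,\E_{\rm ideal}\Phi+O(1).
\]
Now apply~\eqref{eq:ideal} with $\sigma=\Lambda^{3/2}\sigma_0$, $\Lambda=O(\log T)$ and $B=O(d\log T)$. Taking the infimum over $\A$ completes the proof. \qed
\end{appendices}

\end{document}
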